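# Periods of the Power Method for Multi-homogeneous Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the power method, started at a positive vector, for an order-preserving multi-homogeneous mapping on $\mathbb R^{n_1}_+\times\dots\times\mathbb R^{n_d}_+$ whose homogeneity matrix is irreducible with spectral radius one. We show that the set of periods with which it can cycle depends only on the index of imprimitivity $h$ of the matrix and on the smallest dimension $m=\min_i n_i$. Let $m\ge2$ and $W=\binom{m}{\lfloor m/2\rfloor}$. For $h=1$ the possible periods are exactly $1,\dots,W$. For $h=2$ and all sufficiently large $m$, the largest period is $(W^2-\delta^2)/2$, where $\delta\in\{1,2,4\}$ is determined by $W$ modulo $4$. As $m\to\infty$, the largest period is $h((\frac12+o(1))W)^h$ if $2\le h=o(\sqrt m)$, and $h((\frac14+o(1))W)^h$ if $h/\sqrt m\to\infty$ and $h=o(W/m)$. The proofs rest on new restrictions on the periods that one order-preserving homogeneous self-mapping of $\mathbb R^m_{++}$ can have simultaneously. These also show that the largest possible least common multiple of all its periods is $\exp((\frac14+o(1))W)$.

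## 1. Introduction

The Perron-Frobenius theorem describes the power method for a nonnegative irreducible matrix even when the method does not converge: the iterates approach a cycle whose length divides the index of imprimitivity. There is a nonlinear counterpart for order-preserving homogeneous self-mappings of $\mathbb R^n_{++}$. If such a mapping has an eigenvector, its normalized iterates approach a cycle [11]. Lemmens and Scheutzow [10] proved that the length of this cycle is at most
$$W_n=\binom{n}{\lfloor n/2\rfloor},$$
the optimal bound conjectured by Gunawardena and Sparrow (see [8]). Akian, Gaubert, Lemmens and Nussbaum [2] treated orbits on the boundary of the cone. Convex mappings, for which the periods are much shorter, are studied in [1].

Gautier, Tudisco and Hein [6] extended nonlinear Perron-Frobenius theory to multi-homogeneous mappings on $\mathbb R^{n_1}_+\times\dots\times\mathbb R^{n_d}_+$, with applications to tensors in [7]. Here the degree of homogeneity is a nonnegative matrix $A$. They prove that the power method converges if $\rho(A)<1$. In the nonexpansive case $\rho(A)=1$, their convergence theorem requires a primitive Jacobian at a positive eigenvector. We ask what happens without this hypothesis: *with which periods can the power method cycle, and how do these depend on $A$ and on the dimensions?*

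We take $A$ irreducible with $\rho(A)=1$. A change of variables then makes the mapping homogeneous, in the spirit of [4], and [10] bounds the period by $W_{n_1+\dots+n_d}$. This bound ignores both the blocks and the matrix. We show that only the smallest dimension $m$ and the index of imprimitivity $h$ of $A$ matter. For primitive $A$ the sharp bound is $W_m$, however large the other blocks are.

For $h\ge2$, which includes the matrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ of singular vector problems, a cycle interleaves $h$ cycles of a single homogeneous mapping in dimension $m$. We therefore need to know which periods can coexist. The bounds of [2, 10] concern one orbit at a time, and we know of no earlier sharp result on this question. It turns out that long cycles obstruct each other. The least common multiple of two periods is at most about $W_m^2/4$, rather than $W_m^2$, and we find the exact maximum for large $m$. When many periods are combined, the factor contributed by each falls from $W_m/2$ to $W_m/4$ as their number passes $\sqrt m$. This lowers the bound $\exp((1+o(1))W_m)$ that [10] gives for the least common multiple of all periods to the sharp $\exp((\frac14+o(1))W_m)$.

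Section 2 fixes the setting and contains the examples behind our lower bounds. Section 3 gives the reduction to the smallest block and settles $h=1$. Section 4 treats $h=2$, and Section 5 treats larger $h$. Each of the last three sections opens with its main result and closes with the proof.

## 2. Setting, notation and preliminaries

### 2.1. Multi-homogeneous mappings and the power method

Let $\mathcal K_+=\mathbb R^{n_1}_+\times\dots\times\mathbb R^{n_d}_+$ and let $\mathcal K_{++}$ be its interior. As in [6], $\mathcal H^d$ is the set of continuous order-preserving mappings $F:\mathcal K_+\to\mathcal K_+$ that leave $\mathcal K_{++}$ invariant and satisfy
$$F_i(\alpha_1\mathbf x_1,\dots,\alpha_d\mathbf x_d)=\Big(\prod_{j=1}^d\alpha_j^{A_{ij}}\Big)F_i(\mathbf x)\qquad\text{for all }\alpha\in\mathbb R^d_+,$$
where $A=\mathcal A(F)$ is a nonnegative matrix without zero rows. A positive eigenvector is a point $\mathbf u\in\mathcal K_{++}$ with $F_i(\mathbf u)=\lambda_i\mathbf u_i$ for all $i$ and some scalars $\lambda_i$.

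Fix a norm on each factor, and let $\mathbb S_{++}$ be the set of points of $\mathcal K_{++}$ whose blocks have norm one. The power method iterates
$$G:\mathbb S_{++}\to\mathbb S_{++},\qquad G_i(\mathbf x)=F_i(\mathbf x)/\|F_i(\mathbf x)\|.$$

### 2.2. Notation

Periods are always minimal periods, and $\operatorname{Per}(\cdot)$ denotes the set of periodic points. We put $[m]=\{1,\dots,m\}$. The sequence $W_m$ is nondecreasing, $W_{m-k}/W_m\to2^{-k}$ for fixed $k$, and
$$4W_{m-2}\ge\Big(1+\frac1m\Big)W_m,\qquad W_m\ge\frac{2^m}{2\sqrt m}\qquad(m\ge2).\tag{2.1}$$

For $x,y\in\mathbb R^m$ let $t(x,y)=\max_i(x_i-y_i)$. This function satisfies the triangle inequality. For $c\in\mathbb R$, the vector $x+c$ is obtained by adding $c$ to every coordinate. A mapping $g$ is *topical* if it is order-preserving and $g(x+c)=g(x)+c$. These are the order-preserving homogeneous mappings written in logarithmic coordinates. They satisfy $t(gx,gy)\le t(x,y)$, with equality if $x$ and $y$ are periodic. Our main quantity is
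$$L(h,m)=\max\{\operatorname{lcm}(p_1,\dots,p_h): p_1,\dots,p_h\text{ are periods of one topical }g:\mathbb R^m\to\mathbb R^m\}.$$

### 2.3. Preliminary results

We use two known facts.

**Theorem 2.1** ([10, 11]; see also [2, 9]). *If a topical mapping of $\mathbb R^m$ has a periodic point, then it has a fixed point, every orbit converges to a periodic orbit, and every period is at most $W_m$.*

**Lemma 2.2** (see [9]). *Let $\emptyset\ne Z\subset\mathbb R^m$ and let $\gamma:Z\to\mathbb R^n$ satisfy $t(\gamma x,\gamma y)\le t(x,y)$. Then $z\mapsto\inf_{x\in Z}(\gamma(x)+t(z,x))$ is a topical extension of $\gamma$ to $\mathbb R^m$.*

Part (a) of the next lemma is the familiar middle-layer example, see [8].

**Lemma 2.3.** *Let $m\ge2$. For each of the following lists of positive integers, some topical mapping of $\mathbb R^m$ has all of them as periods:*

- (a) *any list with sum at most $W_m$;*
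- (b) *any list $p_0,\dots,p_{m-1}$ with $p_k\le\binom{m-1}{k}$;*
- (c) *the list $1,2,\dots,W_{m-2}$.*

*Proof.* By Lemma 2.2 it suffices to find a $t$-preserving permutation of a finite set with cycles of these lengths. Write $\mathbf 1_S$ for an indicator vector.

For (a), take the points $\mathbf 1_S$ with $S\subset[m]$ and $|S|=\lfloor m/2\rfloor$. On pairs of distinct points $t=1$, so every permutation preserves $t$.

For (b), take the points $(\mathbf 1_S,-|S|)$ with $S\subset[m-1]$. On the pair given by $S\neq S'$ we have $t=\max\{1,|S'|-|S|\}$. So every permutation preserving $|S|$ preserves $t$.

For (c), take the points $(\mathbf 1_S,k,-k)$ with $S$ in a middle layer of subsets of $[m-2]$ and $k\in[W_{m-2}]$. On pairs of distinct points $t=\max\{1,|k-k'|\}$. So every permutation preserving $k$ preserves $t$. ∎

## 3. Reduction to the smallest block

Let $g$ be a topical mapping of $\mathbb R^m$. If $x$ is periodic and $g^kx=x+c$, then $c=0$. Hence $g$ has the same periods on $\operatorname{Per}(g)$ as on the quotient $\operatorname{Per}(g)/\mathbb R$ by additive constants. On $(\operatorname{Per}(g)/\mathbb R)^h$ define
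$$\Sigma_g(\xi_0,\dots,\xi_{h-1})=(g\xi_{h-1},\xi_0,\dots,\xi_{h-2}).$$
These shifts model the long-run behaviour of the power method.

**Theorem 3.1.** *Let $A$ be nonnegative and irreducible, with $\rho(A)=1$ and index of imprimitivity $h$. Let $m=\min_in_i$.*

1. *Let $F\in\mathcal H^d$ with $\mathcal A(F)=A$. Then $G$ has a periodic point if and only if $F$ has a positive eigenvector. In that case every orbit of $G$ converges to a periodic orbit, and $G|_{\operatorname{Per}(G)}$ is conjugate to $\Sigma_g$ for some topical mapping $g$ of $\mathbb R^m$.*
2. *For every topical mapping $g$ of $\mathbb R^m$ there is $F\in\mathcal H^d$ with $\mathcal A(F)=A$ such that $\Sigma_g$ is conjugate to the restriction of $G$ to an invariant set.*
3. *The set of periods of $G$ that occur as $F$ ranges over the mappings with $\mathcal A(F)=A$ depends only on $(h,m)$. For $h=1$ it is $\{1,\dots,W_m\}$. For $m\ge2$ its largest element is $hL(h,m)$.*

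For example, let $d=2$ and $n_1=5\le n_2$. If all entries of $A$ equal $\frac12$, no period exceeds $10$, whatever $n_2$ is. If $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, the period $42=2\cdot3\cdot7$ occurs.

### 3.1. Synchronization of the blocks

Choose $a\in\mathbb R^d_{++}$ with $Aa=a$, and use the coordinates $x_i=a_i^{-1}\log\mathbf x_i$. Then $F$ becomes an order-preserving self-mapping $f$ of $V=\prod_i\mathbb R^{n_i}$ with
$$f(x+\alpha)=f(x)+B\alpha\qquad(\alpha\in\mathbb R^d).\tag{3.1}$$
Here $x+\alpha$ has blocks $x_i+\alpha_i$, and the matrix $B_{ij}=A_{ij}a_j/a_i$ is stochastic. In particular $f$ is topical. Conversely, every order-preserving $f$ satisfying (3.1) comes from some $F\in\mathcal H^d$, because the corresponding mapping of $\mathcal K_{++}$ extends continuously to $\mathcal K_+$ [6, Theorem 2.10]. The mapping $G$ is conjugate to the mapping $\bar f$ induced on $V/\mathbb R^d$.

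Let $\Gamma_0,\dots,\Gamma_{h-1}$ be the cyclic classes of $B$, numbered modulo $h$ so that $B_{ij}>0$ and $j\in\Gamma_s$ imply $i\in\Gamma_{s+1}$. We may assume that $1\in\Gamma_0$ and $n_1=m$. Put $T(x,y)=(t(x_i,y_i))_{i\in[d]}$. Since $x\le y+T(x,y)$, we have
$$T(fx,fy)\le B\,T(x,y).\tag{3.2}$$

**Lemma 3.2.** *If $x,y\in\operatorname{Per}(f)$, then $T(x,y)$ is constant on each $\Gamma_s$.*

*Proof.* Let $k$ be a large common multiple of $h$ and of the two periods. Then $B^k$ is block diagonal, with positive stochastic blocks indexed by the $\Gamma_s$. By (3.2), $T(x,y)\le B^kT(x,y)$. So the largest entry on $\Gamma_s$ is at most an average, with positive weights, of all the entries on $\Gamma_s$. These entries are therefore equal. ∎

*Proof of Theorem 3.1.* (1) By (3.2), $\bar f$ is nonexpansive for the norm $\max_i(t(x_i,0)+t(0,x_i))$. Suppose $O$ is a periodic orbit of $\bar f$. The intersection of the closed balls of radius $\operatorname{diam}O$ centred on $O$ is nonempty, compact, convex and invariant. Brouwer's theorem gives $u\in V$ and $\beta\in\mathbb R^d$ with $f(u)=u+\beta$, that is, a positive eigenvector. The converse is clear.

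Replacing $f$ by $f-\beta$ does not change $\bar f$, so assume $f(u)=u$. By Theorem 2.1, for some multiple $K$ of $h$ the limit $r=\lim_kf^{kK}$ exists and is a topical retraction onto $\operatorname{Per}(f)$. This proves convergence.

The mapping $f^h$, and hence $r$, acts separately on the spaces $V_s=\prod_{i\in\Gamma_s}\mathbb R^{n_i}$. So $\operatorname{Per}(f)=R_0\times\dots\times R_{h-1}$ with $R_s\subset V_s$. Moreover, $f$ induces topical mappings $V_s\to V_{s+1}$, also denoted $f$, that send $R_s$ bijectively onto $R_{s+1}$.

If $x$ represents a periodic point of $\bar f$, then $r(x)\in x+\mathbb R^d$. If $x$ and $x+\alpha$ both lie in $\operatorname{Per}(f)$, then $\alpha$ is constant on each $\Gamma_s$ by Lemma 3.2. Thus $\operatorname{Per}(\bar f)=\prod_s(R_s/\mathbb R)$.

By Lemma 3.2 again, the projection $\pi:R_0\to\mathbb R^m$ onto the first block preserves $t$. It is therefore injective, and Lemma 2.2 extends $\pi^{-1}$ to a topical mapping $\eta:\mathbb R^m\to V_0$. Put $g=\pi\circ f^h\circ r\circ\eta$. This mapping is topical, its range lies in $\pi R_0$, and $g\pi=\pi f^h$. Hence $\operatorname{Per}(g)=\pi R_0$. The bijection
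$$(\xi_0,\dots,\xi_{h-1})\mapsto(\pi^{-1}\xi_0,\ f\pi^{-1}\xi_1,\ \dots,\ f^{h-1}\pi^{-1}\xi_{h-1})$$
conjugates $\Sigma_g$ to $\bar f$ on $\operatorname{Per}(\bar f)$.

(2) Let $\iota_i:\mathbb R^m\to\mathbb R^{n_i}$ pad a vector by repeating its last coordinate, and let $\kappa_i:\mathbb R^{n_i}\to\mathbb R^m$ keep the first $m$ coordinates. Define
$$f_i(x)=\iota_i\,g_i\Big(\sum_jB_{ij}\kappa_jx_j\Big),$$
where $g_i=g$ for $i\in\Gamma_0$ and $g_i$ is the identity otherwise. Then $f$ is order-preserving and satisfies (3.1). On the points with $x_i=\iota_i\xi_s$ for $i\in\Gamma_s$, it acts as $\Sigma_g$.

(3) The first assertion follows from (1) and (2), and the second from Theorem 2.1 and Lemma 2.3(a). Since $\Sigma_g^h=g\times\dots\times g$, the period of $\xi$ divides $h\ell$, where $\ell$ is the least common multiple of the periods of the $\xi_s$. If the period is a multiple of $h$, it equals $h\ell$.

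Now let $h,m\ge2$. Choose distinct periods $p_1,\dots,p_k$ of some $g$, with $k\le h$ and least common multiple $L(h,m)\ge2$. Adding the period $1$ if necessary, we may assume $k\ge2$. Take $\xi$ in which all these periods appear and $p_1$ appears exactly once. The position of $p_1$ moves cyclically under $\Sigma_g$, so the period of $\xi$ is a multiple of $h$. ∎

## 4. Coexistence of two periods

Theorem 2.1 alone gives $L(2,m)\le W_m(W_m-1)$, which is too large by a factor of about four. Let $\delta_m=1$ if $W_m$ is odd, $\delta_m=2$ if $4$ divides $W_m$, and $\delta_m=4$ otherwise.

**Theorem 4.1.** *For all $m\ge2$ we have $L(2,m)\le W_mW_{m-2}$. For all sufficiently large $m$,*
$$L(2,m)=\frac{W_m^2-\delta_m^2}{4}.$$
*For such $m$, the largest period in Theorem 3.1 with $h=2$ is therefore $(W_m^2-\delta_m^2)/2$.*

Our starting point is the additive chain argument of Lemmens and Scheutzow [10], which encodes one orbit by an antichain of sets. Two orbits need not admit a joint encoding. We show that when the joint encoding fails, some coordinates are wasted, and we measure the loss with Bollobás's inequality.

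From now on $g$ is a topical mapping of $\mathbb R^m$ with $m\ge2$, subscripts on points denote coordinates, and $W=W_m$.

### 4.1. Chains and labellings

Let $Z$ be a union of periodic orbits of $g$ with distinct periods. No two distinct points of $Z$ differ by a constant, so $t(x,y)+t(y,x)>0$ for $x\ne y$. Define
$$x\succ_iy\iff x\ne y\ \text{ and }\ x_i-y_i=t(x,y).$$
By the triangle inequality, each $\succ_i$ is a strict partial order on $Z$. If $x\le g^kx$, then iterating gives $x=g^kx$. Hence $t>0$ on pairs of distinct points of one orbit, and within an orbit $x\succ_iy$ implies $x_i>y_i$.

A triple $(x,y,z)$ is a *chain*, *realized* by $i$, if $x\succ_iy\succ_iz$. Such an $i$ exists exactly when $x\ne y\ne z$ and $t(x,z)=t(x,y)+t(y,z)$. So $g$ maps chains to chains. Replacing $g$ by $x\mapsto-g(-x)$ and $Z$ by $-Z$ reverses all chains. We call this *duality*.

The next lemma is the key step of [10], in the form we need.

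**Lemma 4.2.** *If $x\ne x'$ lie in one orbit $X$, there is $i$ such that $x\succ_ix'$ and $x$ is $\succ_i$-maximal in $X$.*

*Proof.* Among the $w\in X$ with $t(x,w)=t(x,x')+t(x',w)$, choose one with $t(x,w)$ largest. Choose $i$ with $x\succ_iw$. Then $x\succ_ix'$.

Suppose $u\succ_ix$ with $u\in X$, and write $x=\tau u$ with $\tau$ a power of $g$. Since $w$ is an iterate of $u$, we have $t(w,\tau w)=t(u,x)>0$. Therefore
$$t(x,\tau w)=t(u,w)=t(u,x)+t(x,w)=t(x,x')+t(x',w)+t(w,\tau w).$$
By the triangle inequality, $\tau w$ is also admissible. It has $t(x,\tau w)>t(x,w)$, a contradiction. ∎

A *labelling* of $U\subset Z$ assigns to each ordered pair $(x,y)$ of distinct points of $U$ a coordinate $i$ with $x\succ_iy$. Let $O_x$ be the set of labels of the pairs $(x,\cdot)$, and $I_x$ the set of labels of the pairs $(\cdot,x)$. The coordinates outside $O_x\cup I_x$ are *unused* at $x$.

The labelling is *proper* if $O_x\cap I_x=\emptyset$ for all $x$. It is *standard* if pairs within one orbit are labelled as in Lemma 4.2. A standard labelling of a subset of one orbit is proper. More generally, if a standard labelling gives $(x,y)$ and $(y,z)$ the same label, then $(x,y,z)$ is a chain that meets more than one orbit.

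**Lemma 4.3.** *Let $U$ be properly labelled.*

1. *If at least $k_x$ coordinates are unused at $x$, then $\sum_{x\in U}1/W_{m-k_x}\le1$. In particular $|U|\le W$.*
2. *Suppose that $l$ coordinates are unused everywhere, and that $J$ is a set of $k$ other coordinates contained in no $O_x$. Then $|U|\le(2^k-1)W_{m-l-k}$.*

*Proof.* We have $O_x\cap I_y=\emptyset$ exactly when $x=y$. For such a system of sets, Bollobás's inequality [3] states that $\sum_x\binom{|O_x|+|I_x|}{|O_x|}^{-1}\le1$. This gives (1). The sets $O_x$ are pairwise incomparable. Grouping them by their intersection with $J$ and applying Sperner's theorem to each group gives (2). ∎

### 4.2. Two long orbits

Let $X$ and $Y$ be orbits with periods $p\ne q$. Put $e=\gcd(p,q)$, $p'=p/e$ and $q'=q/e$, so that
$$\operatorname{lcm}(p,q)=p'q=pq'.$$
The *class* $[z]$ of a point is its orbit under $g^e$. Both $X$ and $Y$ consist of $e$ classes, of sizes $p'$ and $q'$ respectively. The *type* of a chain, such as $XXY$, lists the orbits containing its terms.

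A coordinate $i$ is *idle* at $x\in X$ if either

- it is constant on $[x]$, or
- $x$ maximizes it over $[x]$, but $x$ is not $\succ_i$-maximal in $X$.

This definition and the next lemma also apply with $X$ and $Y$ exchanged.

**Lemma 4.4.**

1. *For $x\in X$ and $y\in Y$, the value $t(x,y)$ depends only on $[x]$ and $[y]$. If $x\succ_iy$, then $x$ maximizes coordinate $i$ over $[x]$ and $y$ minimizes it over $[y]$. Hence consecutive terms of a chain meeting both orbits lie in different classes, and a coordinate realizing a chain of type $YXY$ is constant on the class of the middle term.*
2. *In a standard labelling of a subset $U$ of one class, a coordinate that is idle at $x$ or constant on $U$ is unused at $x$. If every $x\in U$ has $k$ such coordinates, then $|U|\le W_{m-k}$.*
3. *Suppose $(\tau x_0,x_0,y_0)$ is a chain of type $XXY$, where $\tau$ is a power of $g$. Define a bijection of classes by $\phi[g^kx_0]=[g^ky_0]$. Then $(\tau x,x,y)$ is a chain for all $x\in X$ and $y\in\phi[x]$. For fixed $x$, let $H_x$ be the set of coordinates realizing at least one of these chains. The elements of $H_x$ are idle at $x$, and each $y\in\phi[x]$ minimizes some coordinate in $H_x$ over $\phi[x]$. In particular, if $H_x=\{i\}$, then $i$ is constant on $\phi[x]$.*

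*Proof.* The mapping $g^q$ fixes $Y$ pointwise and is transitive on each class of $X$. The same holds for $g^p$ with the roles exchanged. This gives the first sentence of (1). The rest of (1) follows from the definition of $\succ_i$ and the positivity of $t$ within an orbit.

For (2), a label $i$ on $(x',x)$ requires $x'_i>x_i$. A label $i$ on $(x,x')$ requires that $x_i>x'_i$ and that $x$ be $\succ_i$-maximal in $X$. The coordinates in question meet neither requirement, and Lemma 4.3(1) gives the bound.

For (3), apply first powers of $g$ and then powers of $g^p$ to the given chain, and use (1). ∎

Suppose that $p',q'>W_{m-2}$. By Lemma 4.4(2), every class then contains a point with at most one idle coordinate. We call such a point *lean*. In particular, a class $[z]$ has at most one constant coordinate, which we denote by $c[z]$ when it exists.

**Lemma 4.5.** *If $p',q'>W_{m-2}$, there is no chain of type $YXY$ or $XYX$.*

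*Proof.* Suppose $(y,x,\tau y)$ is a chain, with $\tau$ a power of $g$. Applying powers of $g^p$ shows that $(v,x,\tau v)$ is a chain for every $v\in[y]$. By Lemma 4.4(1), all these chains are realized by $i=c[x]$. So every point of $[y]$ maximizes coordinate $i$ over $[y]$, and every point of $[\tau y]$ minimizes it over $[\tau y]$. Thus $c[y]=c[\tau y]=i$ and $y_i>(\tau y)_i$.

The same argument applies to the images of the chain under all powers of $\tau$. Hence $(\tau^ky)_i$ is strictly decreasing in $k$, which is impossible. The other type is symmetric. ∎

**Proposition 4.6.** *If $p',q'>W_{m-2}$, then $p+q'\le W$ or $p'+q\le W$.*

*Proof.* Suppose both inequalities fail. Then a standard labelling of $X\cup[y]$ is not proper. By Lemmas 4.4(1) and 4.5, there is a chain of type $XXY$ or $YXX$. Likewise there is one of type $YYX$ or $XYY$. By duality we may assume that the first has type $XXY$. Let $\tau$, $\phi$ and $H_x$ be as in Lemma 4.4(3).

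For lean $x$ the set $H_x$ is a singleton, so every class of $Y$ has a constant coordinate. The same argument for the second chain, dualized if necessary, shows that every class of $X$ has one. Constant coordinates are idle, so $H_x=\{c[x]\}$ for lean $x$. We obtain
$$\tau x\succ_{c[x]}x\qquad\text{for all lean }x\in X,\tag{4.1}$$
$$c[y]=c[x]\ \text{ and }\ x\succ_{c[x]}y\qquad\text{for all }x\in X,\ y\in\phi[x].\tag{4.2}$$
In (4.2) we passed from a lean point to its whole class, on which neither the coordinate $c[x]$ nor $t(\cdot,y)$ varies.

If the second chain has type $YYX$, then (4.2) has an analogue with $X$ and $Y$ exchanged. Using the two statements alternately gives an infinite descending sequence in a single order $\succ_i$. This is impossible in a finite set.

So the second chain has the form $(x_1,y_1,\sigma y_1)$, with $\sigma$ a power of $g$. Let $C$ be any class of $Y$ and let $i$ be its constant coordinate. The dual forms of (4.1) and (4.2) give a point $y\in C$ with $y\succ_i\sigma y$, and a class of $X$ with constant coordinate $i$ whose points $x$ all satisfy $x\succ_iy$. Choose a lean $x$ in that class. By (4.1),
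$$\tau x\succ_ix\succ_iy\succ_i\sigma y.$$
Thus $(\tau x,x,\sigma y)$ is a chain, and so is $(\tau x,x,v)$ for every $v\in\sigma C$. A coordinate realizing one of these chains is idle at $x$, so it equals $i$. By Lemma 4.4(1), coordinate $i$ is constant on $\sigma C$, and its value there is smaller than on $C$. Since $C$ was arbitrary, this value decreases strictly along $C,\sigma C,\sigma^2C,\dots$, which is again impossible. ∎

### 4.3. The exact maximum

One configuration near the bound is not covered by Proposition 4.6.

**Proposition 4.7.** *There is no sequence of pairs of orbits as above with $m\to\infty$, $e\le3$, $p'/W\to\frac14$ and $q/W\to1$.*

*Proof.* Suppose there is one, and let $m$ be large. Then
$$q'\ge(\tfrac13-o(1))W.\tag{4.3}$$
By Lemma 4.4(2), each class of $X$ has at most two constant coordinates, and each class of $Y$ has at most one. Let $J$ be the set of coordinates that are constant on some class of $X$, so $|J|\le6$. Let $Y_J$ be the set of $y\in Y$ that fail to be $\succ_j$-maximal in $Y$ for some $j\in J$. Lemma 4.3(2), applied to a standard labelling, gives
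$$|Y_J|\le(\tfrac{63}{64}+o(1))W.\tag{4.4}$$

*Step 1: up to duality, there is a chain of type $YYX$.* If there were a chain of type $YXY$, every point of $Y$ would end such a chain. By Lemma 4.4(1) we would have $Y_J=Y$, contrary to (4.4).

Nor is there a chain $(x,y,x')$ of type $XYX$ with $[x]=[x']$. Indeed, write $x'=\tau x$ with $\tau$ a power of $g^q$. All the chains $(\tau^kx,y,\tau^{k+1}x)$ would be realized by the unique constant coordinate of $[y]$, giving an infinite descent.

Since $p'+q>W$, a standard labelling of $[x]\cup Y$ is not proper. By Lemma 4.4(1), the only remaining types are $YYX$ and $XYY$.

*Step 2: an extremal chain.* Choose a chain $(\sigma y_0,y_0,x_0)$ of type $YYX$ with $t(\sigma y_0,x_0)$ largest. Define $\phi$ and $H_y$ by Lemma 4.4(3), with $X$ and $Y$ exchanged.

If $j\in H_y$, then $\sigma y$ is $\succ_j$-maximal in $Y$. Otherwise we would have $v\succ_j\sigma y\succ_jy\succ_jx$ with $v\in Y$ and $x\in\phi[y]$, and the chain $(v,y,x)$ would have $t(v,x)>t(\sigma y,x)=t(\sigma y_0,x_0)$. It follows that $j\notin H_{\sigma y}$.

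For a class $C$ of $Y$, put $C_j=\{y\in C:j\in H_y\}$. By Lemma 4.4(1), coordinate $j$ is constant on $\sigma C_j$. Each point $\sigma y$ of this set also has an idle coordinate other than $j$, namely any element of $H_{\sigma y}$. Therefore
$$|C_j|\le W_{m-2}=(\tfrac14+o(1))W.\tag{4.5}$$

*Step 3: every class of $X$ has two constant coordinates.* Suppose $\phi(C)$ has at most one. Call it $j$, or let $j$ be arbitrary if there is none. By Lemma 4.4(3), $|H_y|\ge2$ for $y\in C\setminus C_j$.

Assume first that $C$ has a constant coordinate. It must be $j$, since otherwise every point of $C$ has two idle coordinates, contrary to (4.3). So the points of $C\setminus C_j$ have at least three idle coordinates, and Lemma 4.3(1) gives
$$\frac{|C_j|}{W_{m-1}}+\frac{q'-|C_j|}{W_{m-3}}\le1.$$

Assume next that $C$ has no constant coordinate. By invariance, the maximum of $t$ on $Y\times X$ is attained on $C\times D$ for some class $D$ of $X$. A standard labelling of $C\cup D$ is proper, by Lemma 4.4(1) and Step 1. We claim that every $i\in H_y$ is unused at $y\in C$. For pairs inside $C$ this is Lemma 4.4(2). For $x\in D$, the relation $x\succ_iy$ would make $i$ constant on $C$, while $y\succ_ix$ would give $t(\sigma y,x)>t(y,x)$. This proves the claim, and so
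$$\frac{p'}{W}+\frac{|C_j|}{W_{m-1}}+\frac{q'-|C_j|}{W_{m-2}}\le1.$$

Together with (4.5), each of the last two displays yields $q'\le(\frac5{16}+o(1))W$. This contradicts (4.3).

*Step 4: counting $Y$.* Let $y\in Y\setminus Y_J$ and $k=|H_y|$. Then $H_y\cap J=\emptyset$. Each $x\in\phi[y]$ minimizes some coordinate in $H_y$ over its class, so $H_y\not\subset O_x$ in a standard labelling of $\phi[y]$. By Step 3 and Lemma 4.3(2),
$$p'\le(2^k-1)W_{m-2-k}.$$
Since $p'/W\to\frac14$, we must have $k\ge8$ for large $m$. Lemma 4.4(2) now gives $|Y\setminus Y_J|\le3W_{m-8}$. With (4.4), we get $q\le(\frac{255}{256}+o(1))W$, a contradiction. ∎

*Proof of Theorem 4.1.* We may assume $p\ne q$. If $p'$ or $q'$ is at most $W_{m-2}$, then $\operatorname{lcm}(p,q)\le WW_{m-2}$. Otherwise Proposition 4.6 and (2.1) give $\operatorname{lcm}(p,q)\le W^2/4\le WW_{m-2}$. This proves the first assertion.

For $W\ge9$, the largest product of two coprime positive integers with sum at most $W$ is $\Lambda=(W^2-\delta_m^2)/4$, attained by $(W\pm\delta_m)/2$. So $L(2,m)\ge\Lambda$ by Lemma 2.3(a).

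Suppose that $\operatorname{lcm}(p,q)>\Lambda\ge W^2/4-4$ occurs for arbitrarily large $m$. Since $p$ and $q$ are distinct multiples of $e$, we have $\operatorname{lcm}(p,q)\le W(W-e)/e$. This forces $e\le3$. If $p'\le W_{m-2}$ infinitely often, then $p'/W\to\frac14$ and $q/W\to1$ along a subsequence, contrary to Proposition 4.7. By symmetry, both $p'$ and $q'$ exceed $W_{m-2}$ for large $m$.

By Proposition 4.6 we may assume $p'+q\le W$. If $e=1$, then $pq\le\Lambda$. If $e\ge2$, then $q>2W_{m-2}\ge(1+\frac1m)W/2$, and so
$$p'q\le q(W-q)\le\frac{W^2}4-\frac{W^2}{4m^2}<\Lambda$$
for large $m$. Both cases are contradictory. ∎

## 5. Coexistence of many periods

Put $L(\infty,m)=\max_hL(h,m)$. For a topical mapping $g$ with a fixed point, the least common multiple of all periods is the least $K$ for which $(g^{kK})_k$ converges pointwise. Thus $L(\infty,m)$ is the largest value of this $K$ in dimension $m$.

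**Theorem 5.1.**

1. *For all $h,m\ge2$,*
$$L(h,m)\le\min\big\{(W_mW_{m-2})^{h/2},\ \ 6\cdot4^{24\sqrt m}\,W_{m-2}^h\big\}.$$
2. *Let $m\to\infty$ and $h=h(m)$. Then*
$$\frac{L(h,m)^{1/h}}{W_m}\longrightarrow\begin{cases}1/2&\text{if }2\le h=o(\sqrt m),\\[2pt] 1/4&\text{if }h/\sqrt m\to\infty\text{ and }h=o(W_m/m).\end{cases}$$
*In particular, for fixed $h\ge2$ the largest period in Theorem 3.1 is asymptotic to $h(W_m/2)^h$.*
3. *For all $m\ge2$,*
$$1\le\frac{L(\infty,m)}{\operatorname{lcm}(1,\dots,W_{m-2})}\le W_m^{24\sqrt m+2}.$$
*Hence $\log L(\infty,m)\sim W_m/4$.*

The constants reflect the examples of Lemma 2.3. One spare coordinate keeps about $\sqrt m$ long orbits apart, at the cost of a factor $2$ in their length. Two spare coordinates keep any number of orbits apart, at the cost of a factor $4$. The theorem says that these constructions are asymptotically optimal in the stated ranges. We do not determine the limit in (2) when $h$ is of order exactly $\sqrt m$.

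### 5.1. Families of coprime periods

**Proposition 5.2.** *Let $m\ge2$, and let $p_1,\dots,p_k>W_{m-2}$ be pairwise coprime periods of a topical mapping of $\mathbb R^m$. Then $p_1+\dots+p_k\le3\cdot2^m$ and $k\le24\sqrt m$.*

*Proof.* Take one orbit of each period, and give their union $Z$ a standard labelling. For any two of these orbits $e=1$, so the classes of Section 4.2 are the whole orbits. Each orbit has at most one constant coordinate.

Let $x$ lie in the orbit $X$, and let $i\in O_x\cap I_x$. Then $i$ labels pairs $(z,x)$ and $(x,z')$. The points $z,z'$ cannot both lie in $X$, since the labelling is standard. By Lemma 4.4(1), it is also impossible that exactly one of them does. So both lie outside $X$, and by the same lemma $i$ is constant on $X$. Let $S_x$ be $O_x$ with the constant coordinate of $X$, if any, removed. We have shown that $S_x\cap I_x=\emptyset$.

Suppose $S_x=S_y$ with $x\ne y$. The label $i$ of $(x,y)$ lies in $I_y$, so it is not in $S_y=S_x$. As $i\in O_x$, it is the constant coordinate of $X$. Hence $y$ lies in another orbit $Y$. Moreover, no pair $(y',x')\in Y\times X$ has label $i$. Otherwise $y'\succ_ix\succ_iy$, contrary to Lemma 4.5.

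Now suppose that four points have the same set $S_x$. They lie in four different orbits. In the union of these orbits, the constant coordinate of an orbit never labels a pair ending in that orbit. So the restricted labelling is proper, and the union has at most $W$ points. But it has more than $4W_{m-2}>W$ points.

Thus $x\mapsto S_x$ is at most three-to-one, and $|Z|\le3\cdot2^m$. The bound on $k$ follows from (2.1). ∎

*Proof of Theorem 5.1.* (1) Let $p_1,\dots,p_h$ be periods of $g$ with least common multiple $\ell$. Taking indices modulo $h$, the number $\ell^2$ divides $\prod_s\operatorname{lcm}(p_s,p_{s+1})$. So Theorem 4.1 gives the first bound.

For the second bound, put
$$d_s=\gcd\big(p_s,\operatorname{lcm}(6,p_1,\dots,p_{s-1})\big),\qquad r_s=p_s/d_s.$$
Then $\ell\le6\prod_sr_s$. Call $s$ *large* if $r_s>W_{m-2}$. For large $s$ we have $d_s\le3$, because $p_s\le W<4W_{m-2}$. It follows that $d_s=\gcd(p_s,6)$, so $r_s$ is a period of $g^6$.

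These periods are pairwise coprime. Indeed, suppose a prime $\nu$ divides $r_s$ and $r_{s'}$, where $s<s'$ are large. Then $\nu$ divides $d_{s'}$, so $\nu\le3$, and therefore $\nu$ also divides $d_s=\gcd(p_s,6)$. Hence $\nu^2$ divides both $p_s$ and $p_{s'}$. It then divides $d_{s'}\le3$, which is impossible.

By Proposition 5.2, applied to $g^6$, at most $24\sqrt m$ indices are large. Each of them has $r_s<4W_{m-2}$, and the second bound follows.

(2) The upper bounds follow from (1). For the lower bounds, fix a small $\varepsilon>0$ and let $\theta\in\{\frac12,\frac14\}$. By the prime number theorem, the interval
$$[(1-2\varepsilon)\theta W,\ (1-\varepsilon)\theta W]$$
contains at least $h$ primes when $h=o(W/m)$ and $m$ is large. For $\theta=\frac14$, these primes are periods of one mapping by Lemma 2.3(c). If $h=o(\sqrt m)$, the $h$ largest of the numbers $\binom{m-1}{k}$ are all $(1-o(1))W/2$. So for $\theta=\frac12$, any $h$ of these primes are periods of one mapping by Lemma 2.3(b). In each case $L(h,m)\ge((1-2\varepsilon)\theta W)^h$.

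(3) The lower bound is Lemma 2.3(c). For the upper bound, factor the least common multiple of all periods of $g$ into powers $\nu^a$ of distinct primes. The product of the factors not exceeding $W_{m-2}$ divides $\operatorname{lcm}(1,\dots,W_{m-2})$.

Every other factor $\nu^a$ divides a period $p\le W$, with $p/\nu^a\le3$. If $\nu\ge5$, then $\nu^a$ is a period of $g^6$. By Proposition 5.2, there are therefore at most $24\sqrt m+2$ factors exceeding $W_{m-2}$, and each is at most $W$. This proves the upper bound. Finally, $\log\operatorname{lcm}(1,\dots,N)\sim N$ by the prime number theorem, and $W_{m-2}\sim W_m/4$. ∎
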